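# Lower and upper bounds for the sum-of-columns reduction in Set Partitioning problems

Claude

*Autonomous unpublished manuscript*

A column of a Set Partitioning problem can be deleted if it is a sum of other columns of no greater total cost. This is the most expensive of the reductions implemented by Eso (2001). We ask how fast the cheapest sums can be computed for an $m\times n$ matrix when at most $k$ summands are allowed, with $k\ge2$ fixed. Our lower bound concerns $(\min,+)$ programs, which may analyze the matrix at will and then apply a fixed sequence of additions and minimizations to the costs. We construct matrices with $O(\log n)$ rows on which every such program needs $n^{\lambda_k-o(1)}$ steps, where $\lambda_k>0.409(k+1)$. For two summands the exponent $\lambda_2=1.7259\ldots$ is attained by an algorithm based on lexicographical ordering. For all sufficiently large $k$ we give a deterministic algorithm of the same kind that runs in time $n^{0.441k}m^{O(1)}$. It also finds a cheapest set partition with at most $k$ columns, improving on the exponent $k/2$ of meeting in the middle. The gap between $0.409$ and $0.441$ remains open.

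(*Set Partitioning, Preprocessing, Dynamic programming, Lower bounds*)

---

## 1. Introduction

Let $A$ be a zero-one matrix with $m$ rows and $n$ columns, and let each column $v$ have a cost $c(v)$. The set partitioning problem asks for a cheapest collection of columns that covers every row exactly once:

$$\text{(SP)}\qquad \min\{c^Tx:\ Ax=\mathbf 1,\ x\in\{0,1\}^n\}.$$

Eso (2001) proved that six standard reduction operations for (SP), applied exhaustively, give the same reduced matrix in every order. One of them, SUMC, deletes a column that is a sum of other columns of no greater total cost. She gave its first implementation, a recursion over the lexicographically ordered columns. At depth $k$ the estimated work per column is the $k$th power of the number of columns sharing a first row, and where this number is large the operation is skipped. Yet SUMC removed at least a further quarter of the columns in 26 of her 43 `nw` instances. It is therefore natural to ask how much of its cost can be avoided.

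The standard improvement is to meet in the middle. One tabulates the sums of about half of the summands and looks up the remainders. This treats all columns in time $n^{\lceil(k+1)/2\rceil}m^{O(1)}$.

Our main contribution is a pair of bounds for large fixed $k$: the best exponent attainable by $(\min,+)$ programs lies between $0.409k$ and $0.441k$. The lower bound is unconditional within this model and holds for every $k\ge 2$. The upper bound is an ordinary running time, and includes the time needed to construct the program. For $k=2$ the two exponents coincide.

| Exponent of $n$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | large $k$ |
|---|---|---|---|---|---|
| Meeting in the middle | 2 | 2 | 3 | 3 | about $0.5k$ |
| Algorithms of Section 4 | 1.725… | – | – | – | $0.441k$ |
| Lower bound for $(\min,+)$ programs | 1.725… | 1.781… | 2.532… | 2.591… | $0.409k$ |

The closest earlier work is by Kane and Tao (2017). They showed that $n$ sets contain at most $n^{1.725\ldots}$ triples in which one set is the disjoint union of the other two. Our results for $k=2$ follow quickly from their theorem and their extremal example. Ivanisvili (2017) extended the count to $k$ summands, with an exponent asymptotic to $k$. For larger $k$ the number of sums therefore no longer measures the work, because partial sums can be shared. Our construction prevents this sharing, after which we apply the exchange argument of Schnorr (1976) and Jerrum and Snir (1982); see also Jukna (2016).

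Meeting in the middle has been beaten for related problems. Nederlof (2016) did so for set partitioning with any number of chosen columns, and Chen, Jiang and Zhu (2026) obtained time subexponential in $n$. Björklund, Kaski and Kowalik (2014) did so for counting packings of sets of bounded size, using a three-way split and fast matrix multiplication. We know of no earlier bound of the form $n^{(1/2-\varepsilon)k}m^{O(1)}$ for partitioning into $k$ columns of unrestricted size.

Section 2 describes the model and the results we quote. Section 3 proves the lower bound, and Section 4 presents the two algorithms.

## 2. Description of the problem

We identify zero-one vectors with sets of rows, so orthogonal vectors are disjoint sets. Columns are assumed to be nonzero and distinct. Multiplicative constants in our bounds may depend on $k$, and an operation on two costs takes unit time.

### 2.1 Sums of at most $k$ columns

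For a column $w$, let $\sigma_k(w)$ be the least total cost of at most $k$ other columns whose sum is $w$, or $\infty$ if there are none. SUMC with at most $k$ summands deletes $w$ when $\sigma_k(w)\le c(w)$.

The other five operations of Eso (2001) require, respectively:

- two equal columns (DUPC);
- a column that misses some row but is nonorthogonal to every column of that row (CLEXT);
- a row whose support lies in the support of another row (DOMR);
- a row with a single nonzero (SINGL);
- two rows, each with exactly one column that the other lacks (DTWO).

### 2.2 $(\min,+)$ programs

A *$(\min,+)$ program* is a sequence of steps, each of which takes the sum or the minimum of two values. These values are column costs or results of earlier steps. The program *computes the cheapest $k$-sums* of $A$ if, for each $w$ with $\sigma_k(w)<\infty$, some step has the value $\sigma_k(w)$ for all nonnegative cost vectors.

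The program may depend on $A$ in any way, so sorting, hashing and searching the matrix are free. This is the usual model of pure dynamic programming. It includes meeting in the middle, and it includes Eso's recursion run without early exits or heuristic cutoffs.

### 2.3 Quoted results

Put
$$p=\log_3(27/4)=1.7381\ldots,\qquad r=p-1 .$$
Besides the inequalities of Chernoff and Azuma, we use three published results.

**(KT1)** (Kane and Tao 2017, Theorem 1.) A set $X$ of zero-one vectors contains at most $|X|^{3/p}$ ordered triples $(u,v,w)$ with $u+v=w$.

**(KT2)** (Kane and Tao 2017, inequality (4).) For $\pi_1,\pi_2,\pi_3\in[0,1]$,
$$\sum_{a=1}^3\Big(\pi_a\prod_{a'\ne a}(1-\pi_{a'})\Big)^{1/p}\le1 .$$

**(P)** (Pebody 2018, Theorem 4.) Suppose three distributions on $\{0,\dots,d\}$ have nonincreasing probabilities and their means add up to $d$. Then there are random variables with these distributions whose sum is always $d$.

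## 3. The lower bound

In this section $k\ge2$ is fixed, $q=k+1$, $h=\lfloor q/2\rfloor$, and
$$\lambda_k=\frac{q\ln(q/h)}{\ln(q/h)+k\ln(q/k)} .$$
We have $\lambda_2=3/p$. Since $q/h\ge2$ and $k\ln(q/k)<1$, we also have
$$\lambda_k>\frac{\ln2}{1+\ln2}\,(k+1)>0.409(k+1).$$

**Theorem 1** *For every sufficiently large $n$ there is a matrix with at most $n$ columns and $O(\log n)$ rows such that every $(\min,+)$ program computing its cheapest $k$-sums has*
$$\Omega\big(n^{\lambda_k}/(\log n)^{k/2}\big)$$
*steps. None of DUPC, CLEXT, DOMR, SINGL and DTWO applies to this matrix.*

We first build a family of sets with many partitions whose halves can be assembled in only one way. We then show that an addition can serve only a bounded number of these partitions. Finally, we turn the family into a matrix.

### 3.1 A family with many rigid partitions

Let $m=qs$, and let $F$ be a family of $s$-element sets of rows. A *partition* in $F$ is a set of $q$ pairwise disjoint members. It is *rigid* if no union of at most $h$ of its parts can be split into members of $F$ in a second way.

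Put $\alpha=q^q/(k^kh)$, so that $\alpha^{\lambda_k}=(q/h)^q$.

**Lemma 2** *For every sufficiently large $s$ there is a family $F$ such that*

1. *$|F|\le\alpha^s$;*
2. *for any distinct rows $t,t'$, at least three members contain $t$ but not $t'$;*
3. *$F$ has $\Omega(\alpha^{\lambda_ks}s^{-k/2})$ rigid partitions.*

**Proof of Lemma 2** Include each $s$-element set in $F$ independently with probability $\rho=1/(qh^s)$.

Fix a partition $P$ of the rows into $s$-element sets, and condition on $P\subseteq F$. If $P$ is not rigid, take the least $i$ for which some union of $i$ parts has a second splitting. Then $2\le i\le h$. The second splitting contains no part of $P$, since a common part could be removed to give a smaller $i$. A set of $is$ rows has at most $i^{is}/i!$ splittings into $s$-element sets. Hence the conditional probability that $P$ is not rigid is at most
$$\sum_{i=2}^h\binom qi\frac{i^{is}}{i!}\rho^i\le\sum_{i\ge2}\frac1{(i!)^2}<\frac12 .$$
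By Stirling's formula, the expected number of rigid partitions is therefore at least
$$\frac12\,\rho^q\,\frac{m!}{(s!)^q\,q!}=\Omega\big((q/h)^{qs}s^{-k/2}\big)=\Omega\big(\alpha^{\lambda_ks}s^{-k/2}\big).\tag{1}$$

The expected size of $F$ is $\mu=\rho\binom ms$. From $q^s\le\binom ms\le(q^q/k^k)^s$ we get $2^s/q\le\mu\le\alpha^s/q$. The expected number of members containing $t$ but not $t'$ is at least $\mu/q^2$. By Chernoff's inequality, property 1 or 2 fails with probability $\exp(-\Omega(2^s))$.

There are never more than $q^m$ partitions, so these failures contribute $o(1)$ to the expectation bounded in (1). Some outcome thus has all three properties. ■

### 3.2 Rigid partitions cannot share additions

**Lemma 3** *Suppose $F$ has $R\ge1$ rigid partitions. A $(\min,+)$ program that computes the least cost of a partition in $F$, for all nonnegative costs on $F$, has at least $R/h^2$ additions.*

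**Proof of Lemma 3** Associate with each value a set of *terms*, which are multisets of members of $F$. The input $c(S)$ has the single term $\{S\}$. A minimum has the terms of both its arguments. A sum has all multiset sums $Y+Z$, where $Y$ is a term of its first argument and $Z$ is a term of its second. Every value equals the least cost of its terms.

We claim that the output terms with $q$ elements are exactly the partitions. Given an output term, assign cost $0$ to its members and $1$ to all other sets. The output is $0$, so the term contains a partition. If it has $q$ elements, it is that partition.

Conversely, given a partition $P$, assign cost $1$ to its parts and $q+1$ to all other sets. The output is $q$, so some output term has $q$ elements, all taken from $P$. This term is a partition, and so it equals $P$.

Now trace a rigid partition $P$ backwards from the output. At a minimum, move to an argument that supplies the current term. At a sum, split the current term into terms of the two arguments, and move to one that has more than $h$ elements, if there is one. Input terms have only one element. The walk therefore stops at an addition $g$, with a current term $Y+Z$ satisfying
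$$1\le|Y|,|Z|\le h<|Y|+|Z| .$$
Let $X$ be the sum of the terms left behind during the walk. Then $P=X+Y+Z$ and $|X|\le q-h-1\le h$. Moreover, $X+T$ is an output term for every term $T$ of $g$.

Suppose a rigid partition $P'=X'+Y'+Z'$ stops at the same addition, with $|Y'|=|Y|$ and $|Z'|=|Z|$. Then
$$X'+Y+Z,\qquad X+Y'+Z,\qquad X+Y+Z'$$
are output terms with $q$ elements, hence partitions. Thus $X',Y',Z'$ split the same sets of rows as $X,Y,Z$, respectively. The rigidity of $P$ gives $P'=P$. At most $h^2$ rigid partitions can therefore stop at any one addition. ■

### 3.3 The matrix

**Proof of Theorem 1** Take the largest $s$ with $2\alpha^s\le n$, and take $F$ from Lemma 2. The columns are the members $S$ of $F$ and their complements $\bar S$. They are distinct, since $|\bar S|=ks>s$. There are at most $n$ of them, and $m=qs=O(\log n)$.

Property 2 excludes DOMR, SINGL and DTWO. If a column misses a row, its complement meets that row and is orthogonal to it. This excludes CLEXT.

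Any expression of $\bar S$ as a sum of other columns consists of exactly $k$ members of $F$, which form a partition together with $S$. Take a program for the cheapest $k$-sums, and supply $c(S)$ as the cost of both $S$ and $\bar S$. With at most $n$ further steps we obtain
$$\min_{S\in F}\big(c(S)+\sigma_k(\bar S)\big),$$
where infinite entries are omitted. This is the least cost of a partition in $F$. By Lemmas 2 and 3 the original program has at least $\Omega(\alpha^{\lambda_ks}s^{-k/2})-n$ steps. The theorem follows because $\alpha^s=\Theta(n)$ and $\lambda_k>1$. ■

The random thinning is essential for large $k$. If all $s$-element sets are used, there are at least $q^s$ columns, while $O(3^m)$ steps always suffice. The resulting exponent is only $O(k/\log k)$.

## 4. Implementation

Like Eso's implementation, both of our algorithms use lexicographical ordering. A *list* is a set $G\subseteq\{0,1\}^m$ stored in this order. Vectors with a common prefix are consecutive, and the prefixes form a binary tree. This tree, with the number of vectors below each node, can be built in time $O(m|G|)$.

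**Theorem 4** *All values $\sigma_2(w)$ can be computed in time $O(mn^{\lambda_2})$, by constructing and running a $(\min,+)$ program with $O(n^{\lambda_2})$ steps.*

**Theorem 5** *For every sufficiently large fixed $k$, a cheapest solution of (SP) with at most $k$ columns can be found, or shown not to exist, in deterministic time $O(n^{0.441k})\,m^{O(1)}$. All values $\sigma_k(w)$ can be computed within the same bound. The algorithm constructs a $(\min,+)$ program from the matrix and then runs it.*

### 4.1 Two summands

We descend three copies of the prefix tree simultaneously, as in the trie-based join algorithms used for databases (Veldhuizen 2014).

**Proof of Theorem 4** For $t=0,\dots,m$, generate all triples $(u,v,w)$ of column prefixes of length $t$ with $u+v=w$. Each triple has at most three continuations, by the entries $(0,0,0)$, $(1,0,1)$ and $(0,1,1)$. Each continuation is tested in constant time. By (KT1), applied to the prefixes of length $t$, there are at most $n^{3/p}$ triples at every depth. At depth $m$ we add $c(u)$ and $c(v)$ for each triple, and take the minimum for each $w$. ■

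### 4.2 Frequencies in an ordered list

For Theorem 5 we read a partial sum $u$ row by row, and predict each entry from the other vectors of its list. If the zeros of $u$ are hard to predict, then few vectors of the list are like $u$ in avoiding the remaining summands, and the lists grow slowly. If they are easy to predict, then a solution can be found quickly as a sum of three pieces. The idea of letting different solutions use different decompositions comes from query evaluation (Marx 2013; Abo Khamis, Ngo and Suciu 2017).

For $u\in G$, consider the members of $G$ that agree with $u$ before row $t$. Let $\varphi_t(u)$ be the fraction of them with a one in row $t$. Then
$$\prod_{t:\,u_t=1}\varphi_t(u)\prod_{t:\,u_t=0}\big(1-\varphi_t(u)\big)=\frac1{|G|}.\tag{2}$$
For a zero-one vector $v$ orthogonal to $u$, define the *surprise*
$$b_G(u,v)=\sum_{t:\,v_t=1}\ln\frac1{1-\varphi_t(u)},\qquad b_G(u)=b_G(u,\mathbf 1-u).$$
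By (2), every surprise lies between $0$ and $\ln|G|$.

**Lemma 6** *For any zero-one vector $v$ and any real $\theta$, at most $e^{-\theta}|G|$ members $u$ of $G$ are orthogonal to $v$ and have $b_G(u,v)\ge\theta$.*

**Proof of Lemma 6** Walk down the prefix tree at random. In the rows of $v$ take the zero branch, and give up if it is missing. In the other rows choose a branch with probability proportional to the number of vectors below it. By (2), a member $u$ orthogonal to $v$ is reached with probability $e^{b_G(u,v)}/|G|$. These probabilities add up to at most one. ■

Next define the nonnegative functions
$$\ell(\varphi,1)=1-\varphi,\qquad \ell(\varphi,0)=\ln\frac1{1-\varphi}-\varphi .$$
The *loss* of $u\in G$ is
$$\ell_G(u)=\sum_t\ell(\varphi_t(u),u_t)=b_G(u)+\sum_t\big(u_t-\varphi_t(u)\big).\tag{3}$$

**Lemma 7** *Let $G_1,G_2,G_3$ be lists and $\theta\ge0$. At most $e^{\theta/r}$ triples $(u^1,u^2,u^3)\in G_1\times G_2\times G_3$ satisfy*
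$$u^1+u^2+u^3=\mathbf 1,\qquad\sum_a\ell_{G_a}(u^a)\le\theta .$$
*They can be enumerated by visiting $O(me^{\theta/r})$ triples of nodes of the prefix trees.*

**Proof of Lemma 7** Let $\pi$ be a positive probability vector on three points, with entropy $H(\pi)=-\sum_a\pi_a\ln\pi_a$. Gibbs' inequality gives $H(\pi)\le-\sum_a\pi_a\ln z_a$ for positive numbers $z_a$ with sum at most one. Taking for $z_a$ the summands of (KT2) and rearranging, we obtain
$$rH(\pi)\le\sum_a(1-\pi_a)\ln\frac1{1-\pi_a}.\tag{4}$$

For $\varphi_1,\varphi_2,\varphi_3\in[0,1)$ put
$$\Lambda_a=\ell(\varphi_a,1)+\sum_{a'\ne a}\ell(\varphi_{a'},0).$$
This is the total loss in one row when vector $a$ covers it. Using $\ln z\le z-1$ with $z=(1-\varphi_a)/(1-\pi_a)$, and then (4), we get
$$\sum_a\pi_a\Lambda_a=\sum_a\Big[(1-\pi_a)\ln\frac1{1-\varphi_a}+\pi_a-\varphi_a\Big]\ge\sum_a(1-\pi_a)\ln\frac1{1-\pi_a}\ge rH(\pi).$$
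Choose $\pi_a=e^{-\Lambda_a/r}/Z$, where $Z=\sum_ae^{-\Lambda_a/r}$. Then $rH(\pi)=\sum_a\pi_a\Lambda_a+r\ln Z$, and so
$$\sum_ae^{-\Lambda_a/r}\le1.\tag{5}$$
By continuity (5) also holds when some $\varphi_a=1$, with $\ell(1,0)=\infty$.

Consider the triples of prefixes of length $t$ that add up to the all-ones vector. Give a triple with accumulated loss $\Lambda$ the weight $e^{-\Lambda/r}$. By (5) and induction on $t$, these weights add up to at most one. Thus at most $e^{\theta/r}$ triples of each length have loss at most $\theta$. Losses never decrease along a branch, so a simultaneous descent can discard all other triples. ■

The next lemma connects the two quantities.

**Lemma 8** *Every nonempty list $G$ has a chain of at most $(1+\ln|G|)^2$ sublists $G=G^1\supset G^2\supset\cdots$ with the following property. If $G^i$ is the last one containing $u$, then*
$$\ell_{G^i}(u)\le b_{G^i}(u)+1 .$$

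We call this sublist the *home* of $u$ in $G$.

**Proof of Lemma 8** For a uniformly random $u\in G^i$, the difference $\ell_{G^i}(u)-b_{G^i}(u)$ has mean zero by (3). It is always at least $-\ln|G|$. If it is at most $1$ for a fraction $\delta$ of the members, then $0\ge(1-\delta)-\delta\ln|G|$. Hence $\delta\ge1/(1+\ln|G|)$.

Remove these members to obtain $G^{i+1}$, and recompute the frequencies. After $i$ removals at most $|G|\exp(-i/(1+\ln|G|))$ members remain. This is less than one once $i>(1+\ln|G|)\ln|G|$. ■

### 4.3 The algorithm

Add a zero column of cost zero, which may be used repeatedly. We now seek exactly $k$ columns with sum $\mathbf 1$. We use $n$ only as an upper bound on the number of columns, so we may assume that it is large in terms of $k$.

Put $L=\lfloor0.4408k\rfloor$. The *levels* are the numbers $0,1/k,2/k,\dots,L$. For each level $x$ we keep a list $G_x$, initially $\{\mathbf 0\}$. Perform $2^kk^2$ rounds of the following steps.

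1. Construct the chain of Lemma 8 for every $G_x$. Write $b_x(u,v)$ and $b_x(u)$ for the surprises of $u$ in its home in $G_x$.

2. For every ordered choice of three sublists from these chains, with repetition allowed, record the triples of Lemma 7 with $\theta=rL\ln n+3$.

3. For every level $x$, every $u\in G_x$ and every column $v$:
   - if $v\le u$, insert $u-v$ into all lists of level at least $x+1$;
   - if $v$ is orthogonal to $u$, insert $u+v$ into all lists of level at least $x+1-b_x(u,v)/\ln n$.

Insertions take effect at the end of the round. The lists only grow, and $G_x\subseteq G_y$ whenever $x\le y$.

After the last round, also record $(u,\mathbf 1-u,\mathbf 0)$ whenever $u$ and $\mathbf 1-u$ both lie in $G_L$. The costs have not been used so far. Put $D_0(\mathbf 0)=0$ and $D_0(u)=\infty$ otherwise. For $1\le j\le k$ and $u\in G_L$ compute
$$D_j(u)=\min\{D_{j-1}(u-v)+c(v):\ v\text{ a column},\ u-v\in G_L\}.$$
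Return the least value of
$$D_{j_1}(u^1)+D_{j_2}(u^2)+D_{j_3}(u^3)$$
over all recorded triples and all $j_1+j_2+j_3=k$.

Every finite value in this minimum is the cost of a solution, which can be recovered by backtracking. When infinite entries and additions of the constant zero are omitted, the computation on the costs is a $(\min,+)$ program.

**Lemma 9** *Throughout the algorithm $|G_x|\le n^{x+1}$. The running time is $O(n^{L+3})\,m^{O(1)}$.*

**Proof of Lemma 9** Suppose that at the start of a round $|G_x|\le Qn^x$ for all $x$, where $Q\le n$. Each chain then has $O(\log^2n)$ sublists. Fix two levels $x,y$ and a column $v$, and count the insertions from $G_x$ into $G_y$.

Subtraction contributes only if $x\le y-1$, and then it contributes at most $Qn^{y-1}$ vectors. Addition requires $b_x(u,v)\ge(x+1-y)\ln n$. By Lemma 6, the vectors with any one home contribute at most $n^{y-x-1}|G_x|\le Qn^{y-1}$ sums.

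Summing over columns, levels and homes shows that a round multiplies $Q$ by $O(\log^2n)$. Initially $Q=1$, and the number of rounds depends only on $k$. Thus $Q$ is bounded by a power of $\log n$, and remains at most $n$ for large $n$.

In each round, step 3 examines $O(n^{L+2})$ pairs $(u,v)$. Step 2 makes $O(\log^6n)$ enumerations, each with $O(mn^L)$ visits. The chains and the final recursion also fit within the stated time.

It remains to account for arithmetic. The tests in steps 1 and 3 are comparisons of rationals with $O(m\log n)$ bits, since both $\ell_G(u)-b_G(u)$ and $e^{kb_x(u,v)}$ are rational. In step 2 it suffices to approximate accumulated losses within $1$ and to raise the cutoff by $1$. This increases the bound on the number of visits by a constant factor, and any additional recorded triples are harmless. ■

### 4.4 The optimum is not missed

We need a lemma that converts a bound on triples of surprises into a saving along a chain of partial sums.

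**Lemma 10** *Let $J$ be an integer with $k/3<J\le k/2$, and let $0\le B\le k/2$. Suppose the nonnegative numbers $\beta_0,\dots,\beta_J$ satisfy $\beta_{j_1}+\beta_{j_2}+\beta_{j_3}\ge B$ whenever $j_1+j_2+j_3=k$. Then*
$$J-\sum_{j=0}^J\frac{\beta_j}{k-j}\le\frac k2-\frac{0.55B}3 .$$

**Proof of Lemma 10** Put $K=k-J$ and $d=3J-k$, so that $0<d\le J$. For real $y\in(0,d+1]$ define the nonincreasing weights
$$\omega_i=\frac{\min\{1,\max\{0,y-i\}\}}{K+i},\qquad i=0,\dots,d .$$
The weighted mean of $i$ is continuous in $y$, and is zero for $y\le1$. For $y=d+1$ the weights differ by a factor of at most two, because $K+d=2J\le2K$. Each pair $\{i,d-i\}$ then has weighted mean at least $d/3$. We can therefore fix $y$ so that the mean is exactly $d/3$. Let $M=\sum_i\omega_i$.

By (P) there are random variables $X_1,X_2,X_3$, each with distribution $\omega/M$, whose sum is $d$. The indices $J-X_a$ add up to $k$. Take expectations in the hypothesis and use $\omega_i\le1/(K+i)$. This gives
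$$\sum_{j=0}^J\frac{\beta_j}{k-j}\ge\sum_i\omega_i\beta_{J-i}\ge\frac{MB}3.\tag{6}$$
If $M\ge0.55$, the lemma follows.

Suppose $M<0.55$. We have
$$y=\sum_i\omega_i(K+i)=M\Big(K+\frac d3\Big)=\frac{2kM}3,\qquad M\ge\int_0^y\frac{dz}{K+z}=\ln\Big(1+\frac yK\Big).$$
Consequently $K\ge\frac{2k}3\gamma(M)$, where $\gamma(z)=z/(e^z-1)$. The function $\gamma$ is convex, with $\gamma(0.55)=0.75008\ldots$ and $\gamma'(0.55)=-0.409\ldots$. Hence $\gamma(M)\ge0.75+0.4(0.55-M)$, and
$$J=k-K\le\frac k2-\frac{4k}{15}(0.55-M)\le\frac k2-\frac B3(0.55-M).$$
Together with (6), this proves the lemma. ■

**Proof of Theorem 5** If there is no solution, the algorithm returns $\infty$. Otherwise fix an optimal solution $v^1,\dots,v^k$. For $I\subseteq\{1,\dots,k\}$ put $u_I=\sum_{i\in I}v^i$. The *level of $I$* is the least $x$ with $u_I\in G_x$, or $\infty$ if there is none.

*A round without changes.* The level of each $I$ can decrease at most $kL+1<k^2$ times. There is thus a round in which none of these $2^k$ levels changes. All levels and surprises below refer to that round.

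Let $\kappa(I)$ be the minimum of $L$ and the level of $I$. Call $I$ *low* if $\kappa(I)\le L-1$. Step 3 lowers none of the levels, so its two insertion rules imply
$$|\kappa(I\cup\{i\})-\kappa(I)|\le1.\tag{7}$$

For low $I$ and $i\notin I$ put $\beta(I,i)=b_{\kappa(I)}(u_I,v^i)/\ln n$. For other $I$ put $\beta(I,i)=0$. Then
$$\kappa(I\cup\{i\})\le\kappa(I)+1-\beta(I,i)+\frac1k.\tag{8}$$
Indeed, for low $I$ the number $\kappa(I)+1-\beta(I,i)$ lies in $[0,L]$ by Lemma 9, and step 3 rounds it up to a level. For other $I$, (8) follows from (7).

Write $\beta(I)=\sum_{i\notin I}\beta(I,i)$. The columns outside $I$ add up to $\mathbf 1-u_I$, so for low $I$ we have
$$\beta(I)=b_{\kappa(I)}(u_I)/\ln n.\tag{9}$$

*Consequences of missing the optimum.* Call $I$ *reachable* if it has an ordering in which every initial segment, including $I$ itself, is low. In that case $D_{|I|}(u_I)\le\sum_{i\in I}c(v^i)$. Suppose the algorithm does not return the optimal value. Then:

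(a) No set $I$ is reachable together with its complement.

(b) If three reachable sets $I_1,I_2,I_3$ partition $\{1,\dots,k\}$, then $\beta(I_1)+\beta(I_2)+\beta(I_3)>rL$.

If (a) failed, the recorded triple $(u_I,\mathbf 1-u_I,\mathbf 0)$ would give the optimum. If (b) failed, then by (9) and Lemma 8 the vectors $u_{I_1},u_{I_2},u_{I_3}$ would have total loss at most $rL\ln n+3$ in their homes. Step 2 would record them, and this triple would give the optimum.

*A random order of the summands.* Let $T_j$ consist of the first $j$ elements of a uniformly random ordering of $\{1,\dots,k\}$. Put $f_j=\mathbb E\,\kappa(T_j)$ and $\beta_j=\mathbb E\,\beta(T_j)$. Then $f_0=0$, and (7) gives $f_j\le j$. Averaging (8) gives
$$f_{j+1}\le f_j+1+\frac1k-\frac{\beta_j}{k-j}.\tag{10}$$

A transposition in the ordering exchanges at most one element of $T_j$, so by (7) it changes $\kappa(T_j)$ by at most $2$. The martingale obtained by exposing the ordering one element at a time therefore has differences bounded by $2$. Azuma's inequality yields
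$$\Pr\big[\kappa(T_j)>f_j+k^{2/3}\big]\le\exp(-k^{1/3}/8).$$

Let $J\le k$ be the largest index such that $f_j\le L-1-k^{2/3}$ for all $j\le J$. Put $\varepsilon=k\exp(-k^{1/3}/8)$, which tends to zero as $k$ grows. For each $j\le J$, a uniformly random $j$-element set is reachable with probability at least $1-\varepsilon$.

If $J\ge\lceil k/2\rceil$, then a random set of size $\lfloor k/2\rfloor$ and its complement are both reachable with probability at least $1-2\varepsilon$. This contradicts (a). Hence $J<k/2$, and by the choice of $J$,
$$f_{J+1}>L-1-k^{2/3}.\tag{11}$$
Since $f_{J+1}\le J+1$, we also have $J>k/3$ for large $k$.

Now let $j_1,j_2,j_3\le J$ add up to $k$, and split $\{1,\dots,k\}$ at random into sets of these sizes. All three are reachable with probability at least $1-3\varepsilon$. By (b) and the nonnegativity of $\beta(I)$,
$$\beta_{j_1}+\beta_{j_2}+\beta_{j_3}\ge B,\qquad\text{where }B=(1-3\varepsilon)rL .$$
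Sum (10) over $j=0,\dots,J$, and apply Lemma 10 and (11):
$$L-1-k^{2/3}<f_{J+1}\le\frac k2+2-\frac{0.55}3(1-3\varepsilon)rL .$$
Dividing by $k$, we obtain
$$0.4408\Big(1+\frac{0.55r}3\Big)\le\frac12+o(1),$$
where the error term depends only on $k$. Since $r>0.738$, the left side exceeds $0.5004$. This is a contradiction for all sufficiently large $k$, so the algorithm returns the optimum.

Finally, to compute $\sigma_k(w)$, run the algorithm on the rows of $w$ and the other columns contained in $w$. By Lemma 9, doing this for every $w$ takes time $O(n^{L+4})\,m^{O(1)}$. For large $k$ we have $L+4\le0.441k$. ■

## 5. Conclusions

For two summands, the cheapest sums can be computed with exponent $1.7259\ldots$ from the lexicographical ordering that Eso's implementation already maintains, and no $(\min,+)$ program has a smaller exponent. For a large fixed number $k$ of summands, meeting in the middle can be improved to exponent $0.441k$. No $(\min,+)$ program reaches $0.409k$, even when the other five reductions have been exhausted.

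We have not determined the exact exponent for any $k\ge3$. We suspect that it is asymptotic to $k\ln2/(1+\ln2)$, but have no proof. The constants in Theorem 5 are very large, and we make no claim about its practical performance.

Theorem 1 also does not cover algorithms that branch on the costs or use other arithmetic. This restriction matters, since Alman and Vassilevska Williams (2026) have broken the quadratic barrier for $(\min,+)$ convolution of polynomially bounded integers. Whether such methods can take SUMC below the exponent $0.409k$ is open.
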